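# The Worst-Case Cost of Replanning from the Policy: Tight Bounds for All Smooth and All Krylov First-Order Planners

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-based agent can refine its policy's proposal with a few Hessian-free planning sweeps, execute the first action, and start again from the policy. The POMP algorithm works this way, and its analysis bounds the error of a single plan. We ask how far such a bound carries over to the return that the agent collects. We study linear-quadratic problems with an exact model, an exact critic, horizon $H$, and planning curvature between $1$ and $\kappa\ge2$. Here $O(\sqrt\kappa)$ sweeps give a good plan for every $H$. We prove that, for large $H$, keeping any fixed fraction of the exact planner's improvement takes $\Theta(\sqrt\kappa\ln H)$ sweeps per decision in the worst case, within each of two classes. The first contains the first-order planners whose update rules vanish and are differentiable at the equilibrium, including those with feedback terms. The second, for $H\ge\kappa$, contains the deterministic Krylov planners with arbitrary adaptive coefficients, such as conjugate gradients and L-BFGS. We also show that a damped, fixed-gap version of POMP's planner can destabilize a stable policy at long horizons, for every iteration count of at least two.

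## 1 Introduction

Planning at decision time lets an agent improve on its learned policy. For continuous actions, Zhu et al. (2023) propose POMP. At every state it initializes an action sequence from the policy, runs $N_d$ iterations of a first-order planner called D3P, and executes only the first action. Their Theorem 1 bounds the distance between the updated and the optimal sequence. Their experiments suggest that a few iterations are enough and that more iterations help.

However, the agent never executes the sequence that the theorem describes. It executes the first entries of many independently computed sequences. With exact planning, this is at least as good as following the first plan. With truncated planning, each error changes all later planning problems.

One could hope to remove this effect with a better planner, for example by feedback, momentum, line search or quasi-Newton updates. A bad example for one solver would leave that hope intact. We therefore prove lower bounds for whole classes of planners.

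Our contributions are as follows, with the classes defined in Section 3. (1) For large $H$, every smooth planner needs $\Omega(\sqrt\kappa\ln H)$ sweeps to keep a fixed fraction of the improvement. So does every Krylov planner when $H\ge\kappa$. (2) Gradient ascent with prescribed step sizes, which belongs to both classes, attains this bound. (3) For damped D3P with a fixed gap and a small enough step, one iteration is always locally stable, while any larger number can be unstable.

## 2 Related Work

**Accuracy of one plan:** Richter et al. (2012) certify iteration counts for the fast gradient method in model predictive control (MPC). McInerney et al. (2020) use Toeplitz structure to bound the planning Hessian independently of the horizon, which is the regime we study. The lower bound $\Omega(\sqrt\kappa\ln(1/\epsilon))$ for one quadratic problem is classical (Nemirovski, 1992; see also Shamir, 2026). It has no dependence on $H$.

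**Closed-loop guarantees:** Scokaert et al. (1999) obtain stability by keeping the previous plan. Liao-McPherson et al. (2020) and Karapetyan et al. (2023) give sufficient iteration counts and cost bounds for solvers that carry their iterate forward. Ghezzi et al. (2025) analyze one Newton step from a policy rollout. These are sufficient conditions. We know of no earlier lower bound on the closed-loop iteration count that covers a class of planners and grows with $H$ at fixed $\kappa$.

**Failures of lookahead:** Efroni et al. (2018) show that soft updates toward a multi-step greedy policy can hurt. Bansal et al. (2026) observe stalling when the planning loss scores only the final state. In our examples exact planning works, and the failure comes only from truncation.

**Proof techniques:** Our examples exploit the discontinuity of spectral factorization in the uniform norm (Anderson, 1985), whose effect grows logarithmically with the degree (Boche & Pohl, 2007). Viewing an algorithm as a polynomial in a problem parameter follows Arjevani & Shamir (2016). Hiding an instance by matching spectral moments is in the spirit of Nemirovski (1992).

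## 3 Preliminaries

**Control problem.** We consider finite-dimensional undiscounted problems
$$x_{t+1}=Ax_t+Ba_t,\qquad r(x,a)=a^\top Cx-\tfrac12a^\top Ra,$$
where $R$ is symmetric and $A$ has spectral radius below one. The policy is $a=0$. Its value is zero, so its exact critic is $r$. A linear-quadratic problem with a stabilizing linear policy takes this form once actions are measured relative to the policy and the reward is replaced by the policy's advantage.

**Plans.** The return of $\mathbf a=(a_0,\dots,a_{H-1})$ from $x$ is
$$J_H(x,\mathbf a)=\langle g,\mathbf a\rangle-\tfrac12\langle\mathbf a,T_H\mathbf a\rangle,\qquad g=(CA^hx)_{h<H}.$$
Here $T_H$ is symmetric block Toeplitz, with $R$ on the diagonal and $-CA^{k-1}B$ on the $k$-th subdiagonal. We write $g_\infty$ for $g$ when $H=\infty$. The class $\mathcal P_\kappa$ consists of the problems with $I\preceq T_\infty\preceq\kappa I$. We set $W_H(x)=\max_{\mathbf a}J_H(x,\mathbf a)$.

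**Closed loop.** A planner $\mu$ is called afresh at every state. Its total return $G_\mu(x)$ is also its improvement over the policy. If the executed sequence $\mathbf a$ lies in $\ell^2$, then $G_\mu(x)=J_\infty(x,\mathbf a)\le\frac12\|g_\infty\|^2$. Otherwise $G_\mu(x)=-\infty$.

The *exact planner* executes the first entry of $T_H^{-1}g$, and its return is $G_H^*(x)$. For $\beta\in(0,1)$, a planner is **$\beta$-efficient** if $G_\mu(x)\ge\beta G_H^*(x)$ for all problems in $\mathcal P_\kappa$ and all $x$.

**Smooth planners.** Such a planner knows $A,B,H,\kappa$. In each of $N$ sweeps it chooses a list of state-action pairs, of any fixed length, and receives $r$ and $\nabla r$ at them. It then outputs an action. Each list, and the output, is a function of $x$ and the earlier answers that vanishes at zero and is differentiable there.

This allows momentum, smooth learned updates, and any preconditioner or feedback gain computed from the dynamics. Some restriction is necessary, since probing at the unit vectors would reveal the whole Hessian in one sweep.

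**Krylov planners.** Such a planner executes the first entry of $\phi(T_H)g$, where $\phi$ is a real polynomial of degree below the number of sweeps $N$. The coefficients of $\phi$ are arbitrary, possibly discontinuous, functions of $H$, $\kappa$ and the moments $\langle g,T_H^jg\rangle$ for $0\le j\le2N$.

This covers deterministic methods that start from zero, move in the span of $N$ gradients, and choose their coefficients from objective values and inner products. Examples are conjugate gradients, L-BFGS, exact line search, and Polyak steps toward a target value.

## 4 Replanning in Continuous Action Space

We first determine the number of sweeps needed per decision, and then turn to POMP. All proofs are in Appendix A.

### 4.1 The number of sweeps per decision

**Theorem 1.** *Let $\kappa>1$, $H\ge2$ and $\beta\in(0,1)$. Gradient ascent from the zero plan, with prescribed step sizes, is $\beta$-efficient with*
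$$N\le\frac{\sqrt\kappa}{2}\ln\frac{22H}{1-\beta}+2.$$

The next two theorems show that this order cannot be improved in either class.

**Theorem 2.** *For every $\beta\in(0,1)$ there are $c_\beta>0$ and $H_\beta$ with the following property. If $\kappa\ge2$ and $H\ge H_\beta$, every $\beta$-efficient smooth planner has*
$$N\ge c_\beta\sqrt\kappa\ln H.$$
*This holds even if we only require $G_\mu\ge\beta W_H$, and only on problems with two action coordinates and at most $\log_2H$ state coordinates.*

Chebyshev iteration finds a plan worth $\beta W_H(x)$ in $O_\beta(\sqrt\kappa)$ sweeps, and an agent that stored this plan would collect its value. For smooth planners, the factor $\ln H$ is therefore the price of discarding the plan.

The hard problem has about $\ln H$ time scales. On each scale, a useful controller must rotate its response by a small angle. The rotations add up, and a low-degree polynomial cannot follow them.

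**Theorem 3.** *For every $\beta\in(0,1)$ there is $H_\beta$ with the following property. If $\kappa\ge2$ and $H\ge\max(\kappa,H_\beta)$, every $\beta$-efficient Krylov planner has*
$$N\ge10^{-6}\beta^{3/2}\sqrt\kappa\ln H.$$

A Krylov planner cannot in general be linearized. Instead we fix the moments first and read off the polynomial that the planner chooses. We then build a problem with exactly those moments, in which this polynomial holds the agent in a poor steady state.

### 4.2 Consequences for POMP

Truncation can also make the agent worse than its policy.

**Theorem 4.** *Let $\kappa>1$. Let $\phi$ be a fixed real polynomial of degree at least two, or of degree one with negative slope. There is a problem in $\mathcal P_\kappa$ with two action coordinates on which, for all large $H$, executing the first entry of $\phi(T_H)g$ gives an exponentially diverging trajectory.*

The D3P update, Equation (14) of Zhu et al. (2023), inverts the rank-one matrix $Q_a^\top Q_a$. By *damped D3P* we mean that update with $Q_a^\top Q_a+\nu I$ in its place, where $\nu>0$. The gap $V_{max}-Q$ is held at a constant $\Delta>0$, and the final iterate is returned. This is a smooth planner, so Theorem 2 applies to it.

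**Corollary 1.** *Let $\kappa>1$ and $\Delta/\nu\le1/\kappa$, and use damped D3P without POMP's conservative term. If $N_d=1$, the origin is locally exponentially stable on every problem in $\mathcal P_\kappa$. For every $N_d\ge2$, there is a problem in $\mathcal P_\kappa$ on which the origin is unstable for all large $H$.*

Near the origin, the iterations in this corollary agree to first order with gradient ascent, which converges linearly at a rate independent of $H$. Such a rate for the plan therefore does not imply a better decision.

## 5 Conclusions and Future Work

For smooth and for Krylov planners, restarting from the policy costs $\Theta(\sqrt\kappa\ln H)$ sweeps per decision in the stated ranges, even with a perfect model and critic. Our constants are very small, and the examples need very long horizons. They limit what can be guaranteed and do not contradict the experiments of Zhu et al. at $H\le4$.

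D3P with its grid search over $V_{max}$ belongs to neither class. It remains open whether a planner that is non-smooth and treats timesteps separately can avoid the logarithm without reconstructing the Hessian.

## A Proofs of the Theorems

We use two lemmas, proved in A.5. Apart from the definitions here, notation is local to each subsection.

**Lemma 1.** *If a polynomial $P$ of degree at most $N$ satisfies $|P|\le1$ on $[0,b]$, then $|P(\zeta)|\le\exp(2N\sqrt{|\zeta|/b})$ for all $\zeta\in\mathbb C$.*

The second lemma concerns the *delay-line problem* of a real trigonometric polynomial $\psi(\theta)=\sum_{|k|\le\ell}\psi_ke^{ik\theta}$. Actions lie in $\mathbb C\cong\mathbb R^2$, the state stores the last $\ell$ actions, and the reward is
$$\operatorname{Re}\Big[\bar a_0\Big(b-\sum_{k=1}^\ell\psi_ka_{-k}\Big)\Big]-\tfrac12(1+\psi_0)|a_0|^2 .$$
Then $T_H=I+\Psi_H$ with $\Psi_H=(\psi_{h-k})_{h,k<H}$. If $b=0$ and $0\le\psi\le\kappa-1$, the problem lies in $\mathcal P_\kappa$.

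For $\deg\phi<N$, write $\phi(1+t)=\sum_{k=1}^Nc_k(-t)^{k-1}$ and put $c_0=1$. Define
$$\Lambda\Big[\sum_ke_ks^k\Big]=\sum_{k=0}^Nc_ke_k,\qquad E_s(z)=\exp\int_{-\pi}^{\pi}\log(1+s\psi(\theta))\,\frac{z}{e^{i\theta}-z}\,\frac{d\theta}{2\pi},$$
for small $s$ and $|z|<1$.

**Lemma 2.** *$E_s$ is a polynomial in $z$ of degree at most $\ell$. If $H>N\ell$, the first entry of $\phi(T_H)g$ is $vb-\sum_{k=1}^\ell F_ka_{-k}$, where*
$$F(z)=1+\sum_{k=1}^\ell F_kz^k=\Lambda[E_s(z)].$$
*If $\psi(0)=0$, then $v=\Lambda[sE_s(1)]$.*

We also use the intervals $I(y,\epsilon)=-\operatorname{sign}(y)\,[\epsilon e^{-2\pi|y|},\epsilon]$, taken empty when $y=0$. Since $(e^{i\theta}-1)^{-1}=-i/\theta+O(1)$,
$$\int_{I(y,\epsilon)}\frac1{e^{i\theta}-1}\frac{d\theta}{2\pi}=iy+O(\epsilon).\tag{1}$$

### A.1 Proof of Theorem 1

Write $\|v\|_T^2=\langle v,T_Hv\rangle$. Let $S$ shift a plan to the left and append a zero.

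**Step 1: an identity for the return.** Along any trajectory, let $p_t$ be the optimal plan at $x_t$, and put $e_t=a_t-(p_t)_0$. Let $p_t+l_t$ be the best plan that starts with $a_t$. Then $l_t$ minimizes $\|l\|_T$ among vectors with first entry $e_t$, so it is linear in $e_t$. Moreover,
$$r(x_t,a_t)=W_H(x_t)-W_{H-1}(x_{t+1})-\tfrac12\|l_t\|_T^2.\tag{2}$$

Put $d_0=p_0$ and $d_{t+1}=p_{t+1}-S(p_t+l_t)$. The plan $S(p_t+l_t)$ has value $W_{H-1}(x_{t+1})$, so
$$\tfrac12\|d_{t+1}\|_T^2=W_H(x_{t+1})-W_{H-1}(x_{t+1}).$$
Let $D_n^2=\sum_{t\le n}\|d_t\|_T^2$ and $L_n^2=\sum_{t<n}\|l_t\|_T^2$. Summing (2) gives
$$\sum_{t<n}r(x_t,a_t)+W_H(x_n)=\tfrac12(D_n^2-L_n^2).\tag{3}$$
The left side is the return of a finite plan from $x_0$, so it is at most $\frac12\|g_\infty\|^2$. Unrolling the recursion for $p_t$, with $S^H=0$ and $\|Sv\|\le\|v\|\le\|v\|_T$, gives
$$\Big(\sum_{t\le n}\|p_t\|^2\Big)^{1/2}\le H(D_n+L_n).\tag{4}$$

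For the exact planner $L_n=0$, so $D_n$ increases to a finite limit $D$. By (4), $p_t\to0$. Hence
$$G_H^*(x_0)=\tfrac12D^2\ge W_H(x_0)\ge0.\tag{5}$$
Its actions are square summable from every state, so its closed loop is stable.

**Step 2: inexact plans.** Suppose every returned plan $\hat p_t$ satisfies $\|\hat p_t-p_t\|_T\le\epsilon\|p_t\|$, where $\epsilon H\le\frac14$.

The sequence $(d_t)$ is linear in $(x_0,e_0,e_1,\dots)$. The part due to $x_0$ is the exact planner's sequence. The part due to the deviations has norm at most $L_n$ up to time $n$, by (3) with $x_0=0$. So $D_n\le D+L_n$.

Now (4) gives $L_n\le\epsilon H(D+2L_n)$, and thus $L_\infty\le2\epsilon HD\le D$. Again $p_t\to0$, and
$$2G_\mu(x_0)\ge(D-L_\infty)^2-L_\infty^2\ge(1-4\epsilon H)D^2.$$
It therefore suffices to achieve $\epsilon=(1-\beta)/(4H)$.

**Step 3: the step sizes.** Let $k=\lceil\sqrt\kappa/2\rceil$ and define
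$$q_1(\kappa\sin^2\theta)=\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta}.$$
This polynomial has degree $k$, with $q_1(0)=1$ and $\sqrt\lambda\,|q_1(\lambda)|\le1$ on $[0,\kappa]$.

Let $q_2$ be the Chebyshev polynomial of $[1,\kappa]$ with $q_2(0)=1$ and degree $k'=\lceil\frac{\sqrt\kappa}2\ln\frac{8H}{1-\beta}\rceil$. On that interval, $|q_2|\le2e^{-2k'/\sqrt\kappa}\le\epsilon$.

Use the reciprocals of the $k+k'$ roots of $q_1q_2$ as step sizes. Then $\hat p_t-p_t=-(q_1q_2)(T_H)p_t$, which satisfies the hypothesis of Step 2. ∎

### A.2 Proof of Theorem 2

By (5), it suffices to treat planners with $G_\mu\ge\beta W_H$.

**Step 1: the problems.** Let $n=\lfloor\log_4H\rfloor$, $\epsilon_j=4^{-j}$ and $\xi_j=1-\epsilon_j$. Let $\Omega$ be the counterclockwise rotation by $\pi/2$. The state is $(x^1,\dots,x^n)\in(\mathbb R^2)^n$, with
$$x^j_{t+1}=\xi_jx^j_t+\epsilon_ja_t,\qquad r_\delta(x,a)=\delta\,a^\top\Omega\sum_jx^j-\tfrac12(1+9\delta)|a|^2.$$
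The symbol of $T_\infty$ is $(1+9\delta)I-2i\delta\,\sigma(\theta)\Omega$, where
$$\sigma(\theta)=\sum_j\frac{\epsilon_j\sin\theta}{\epsilon_j^2+\xi_j\omega^2},\qquad\omega=2|\sin(\theta/2)|.$$
We have $|\sigma|\le\frac43\sum_j\min(\epsilon_j/\omega,\omega/\epsilon_j)<4$. Hence $(1+\delta)I\preceq T_\infty\preceq(1+17\delta)I$, and the problem lies in $\mathcal P_\kappa$ for $0\le\delta\le\bar\delta=(\kappa-1)/17$.

**Step 2: linearization.** The planner's action is differentiable at $x=0$. Write its derivative as $K=(K_1,\dots,K_n)$, with $2\times2$ blocks. The reward has derivative zero at the origin, and its gradient is a linear map with coefficients affine in $\delta$. By the chain rule, each sweep raises the degree in $\delta$ by at most one. So $K$ is a polynomial in $\delta$ of degree at most $N$.

Let $\mathbf a$ be the action sequence of the feedback $K$ from $x$. Let $\mathbf a^\tau$ be the planner's executed sequence from $\tau x$, divided by $\tau$. Homogeneity gives $J_\infty(x,\mathbf a^\tau)\ge\beta W_H(x)\ge0$, so $\mathbf a^\tau$ is bounded in $\ell^2$. As $\tau\to0$ it converges to $\mathbf a$ entrywise, hence weakly. A continuous concave function is weakly upper semicontinuous, so $J_\infty(x,\mathbf a)\ge\beta W_H(x)$. Therefore
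$$\|\mathbf a\|\le\frac{2\|g_\infty\|}{1+\delta},\qquad\langle g_\infty,\mathbf a\rangle\ge\beta W_H(x).\tag{6}$$

In particular $A+BK$ is stable. The matrix
$$F(z)=I-\sum_j\frac{\epsilon_jz}{1-\xi_jz}K_j$$
has determinant $\det(I-z(A+BK))/\det(I-zA)$, so it is invertible for $z\in[0,1]$.

**Step 3: one test per time scale.** Put $z=\tanh s$, $\xi_j=\tanh s_j$ and $M_j(s)=F(z)^{-1}K_j$. Start with $x^j=u$, a unit vector, and all other blocks zero. Then
$$g_\infty=(\delta\xi_j^h\Omega u)_{h\ge0},\qquad\|g_\infty\|^2=\frac{\delta^2}{1-\xi_j^2},\qquad\sum_ta_tz^t=\frac{M_j(s)u}{1-\xi_jz}.$$
By Cauchy–Schwarz, the last sum has norm at most $\|\mathbf a\|/\sqrt{1-z^2}$. With $\tilde\delta=\min(\delta,1)$, the first part of (6) gives
$$\|M_j(s)\|\le\frac{2\tilde\delta(1-\xi_jz)}{\sqrt{(1-\xi_j^2)(1-z^2)}}=2\tilde\delta\cosh(s-s_j).\tag{7}$$

Now let $0<\delta\le1/17$. Then $T_H\preceq2I$ and $\xi_j^{2H}\le\frac12$, so $W_H(x)\ge\|g_\infty\|^2/8$. Also $\langle g_\infty,\mathbf a\rangle=\delta\langle\Omega u,\sum_ta_t\xi_j^t\rangle$. The second part of (6) gives
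$$\langle\Omega u,M_j(s_j)u\rangle\ge\beta\delta/8\quad\text{for every unit vector }u.\tag{8}$$

**Step 4: the rotations add up.** Differentiating in $s$ gives $F'=-FM$, where
$$M=\sum_jw_jM_j,\qquad w_j(s)=\frac d{ds}\frac{\epsilon_jz}{1-\xi_jz}=\frac{\operatorname{sech}^2(s-s_j)}{1+\xi_j},\qquad\int_0^\infty w_j\,ds=1.$$
Since $s_{j+1}-s_j\ge\ln2$, we have $\sum_j\operatorname{sech}(s-s_j)\le8$. Thus (7) gives $\|M\|\le16\delta$ and $\int_0^\infty\|M\|\,ds\le2\pi n$. By Grönwall's inequality,
$$\|F(1)\|\le e^{2\pi n}\qquad(0\le\delta\le\bar\delta).\tag{9}$$
Since $M_j'=MM_j$, we also get $\|M_j(s)-M_j(s_j)\|\le32\delta^2\sinh|s-s_j|$. Therefore
$$\int_0^\infty w_j(s)\,\|M_j(s)-M_j(s_j)\|\,ds\le64\delta^2.\tag{10}$$

The vector $y=F^{-1}(1,0)^\top$ satisfies $y'=My$, so it turns at rate $\langle\Omega y,My\rangle/|y|^2$. Let $\Theta(\delta)$ be its total angle as $z$ goes from $0$ to $1$. The function $\Theta$ is continuous, because $F$ is jointly continuous and invertible. Also $\Theta(0)=0$, because (7) gives $K=0$ at $\delta=0$. At $\delta_0=\beta/1024$, (8) and (10) give
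$$\Theta(\delta_0)\ge n(\beta\delta_0/8-64\delta_0^2)=n\beta\delta_0/16.$$

**Step 5: counting zeros.** Let $P(\delta)$ be the $(2,2)$ entry of $F(1)$. It is a polynomial of degree at most $N$ with $P(0)=1$. By Cramer's rule it vanishes whenever $\cos\Theta(\delta)=0$. For large $n$ it therefore has at least $cn$ distinct zeros $\delta_i\in(0,\delta_0]$, where $c=\beta\delta_0/(32\pi)$.

Choose $\Gamma$ with $c\ln(\Gamma-1)=2\pi+1$. Apply the maximum principle to $P(\zeta)/\prod_i(1-\zeta/\delta_i)$ on $|\zeta|\le\Gamma\delta_0$. By (9) and Lemma 1,
$$1\le\exp\Big(2\pi n+2N\sqrt{\Gamma\delta_0/\bar\delta}\Big)(\Gamma-1)^{-cn}.$$
Hence $N\ge\frac n2\sqrt{\bar\delta/(\Gamma\delta_0)}$. Since $\bar\delta\ge\kappa/34$ and $\Gamma\delta_0$ depends only on $\beta$, the theorem follows. ∎

### A.3 Proof of Theorem 3

Put $\rho=\beta/50$ and $\nu=N/\sqrt\kappa$. Suppose a $\beta$-efficient Krylov planner has $\nu\le\rho^{3/2}\ln H/2000$. We derive a contradiction for large $H$, which suffices because $2000\cdot50^{3/2}<10^6$. Every $o(1)$ below is uniform over such planners and over $2\le\kappa\le H$.

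**Step 1: reduction to steady states.** Add a linear term $\langle b,a\rangle$ to the reward of a problem in $\mathcal P_\kappa$. Suppose the planner has a fixed state with reward $r_\mu$ per step. The exact planner is stable, so its reward per step converges to some $r^*$. We claim that
$$r_\mu\ge\beta r^*.\tag{11}$$

To see this, supply $b$ from a shift register that holds $U$ copies of it and refills with zeros. The resulting problem has no linear term and the same $T_\infty$, so it lies in $\mathcal P_\kappa$. For the first $U-H$ steps, both planners see the same $g$ as with constant $b$. After that the Krylov planner earns at most $\frac12\|g_\infty\|^2$, which does not depend on $U$, and the exact planner earns at least zero by (5). Dividing by $U$ and letting $U\to\infty$ proves (11).

**Step 2: fixing the polynomial.** Let $\tau_j$ be the Chebyshev polynomials of $[1,\kappa]$, with maximum modulus one there. Let $\lambda_1,\dots,\lambda_n$ be the zeros of $\tau_n$, where $n=2N+1$.

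Under the uniform measure on these nodes, $\tau_0,\dots,\tau_{2N}$ are orthogonal, with squared norms $1,\frac12,\dots,\frac12$. Also, with $\cosh\vartheta=(\kappa+1)/(\kappa-1)$,
$$\frac1n\sum_i\frac1{\lambda_i}=\frac{|\tau_n'(0)|}{n|\tau_n(0)|}=\frac{\tanh(n\vartheta)}{\sqrt\kappa}\le\frac1{\sqrt\kappa}.\tag{12}$$

We use a delay-line problem with $b=1$, together with $n$ auxiliary scalar actions. The $i$-th of these earns $\sqrt{w_i}\,a-\frac12\lambda_ia^2$ and does not affect the state. It adds $Hw_i\tau_j(\lambda_i)$ to $\langle g,\tau_j(T_H)g\rangle$.

First take $\psi=0$ and $w_i=\rho\sqrt\kappa/n$. Then
$$H^{-1}\langle g,\tau_j(T_H)g\rangle=\tau_j(1)+\rho\sqrt\kappa\,\mathbb 1_{j=0}\qquad(0\le j\le2N).\tag{13}$$
Let $\phi$ be the polynomial that the planner chooses for these moments. In this problem $r^*\ge0$. By (11), (12) and the inequality $t-\lambda t^2/2\le1/\lambda-t^2/4$ for $\lambda\ge1$,
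$$0\le r_\mu\le\frac12+\rho-\frac{\rho\sqrt\kappa}{4n}\sum_i\phi(\lambda_i)^2.$$
Thus $\frac1n\sum_i\phi(\lambda_i)^2\le4/(\rho\sqrt\kappa)$. Expanding $\phi$ in the $\tau_j$ and using Cauchy–Schwarz gives $|\phi|\le\sqrt{8\nu/\rho}$ on $[1,\kappa]$.

If $E$ is analytic on $|s|\le\rho$, then $\Lambda[E]$ is the average of $E(s)\big(1+s^{-1}\phi(1-1/s)\big)$ over $|s|=\rho$. Lemma 1 therefore gives
$$|\Lambda[E]|\le e^L\max_{|s|=\rho}|E(s)|,\qquad L=\frac{4\nu}{\sqrt\rho}+\ln(4\rho^{-3/2}).\tag{14}$$
For large $H$, our assumption on $\nu$ implies $1\le L\le\rho\ln H/(128\pi)$.

**Step 3: choosing a phase.** Consider the polynomial $P(w)=\Lambda[(1+s/2)^w]$. It has $P(0)=1$, and (14) gives $|P(w)|\le e^{L+\rho|w|}$. We claim that some real $y$ satisfies
$$|y|\le2L/\rho,\qquad|P(iy)|\ge1,\qquad|P(1+iy)|\le e^{4\rho}|P(iy)|.\tag{15}$$

Put $Z(w)=P(w)e^{\rho^2w^2/L}$ and $m(t)=\max_{y\in\mathbb R}\ln|Z(t+iy)|$. By Hadamard's three-lines theorem, $m$ is convex.

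Choose $y$ attaining $m(0)$. Since $m(0)\ge0$, we have $\rho^2y^2/L\le\ln|P(iy)|\le L+\rho|y|$. This gives the first two claims.

The growth bound on $P$ also gives $m(L/\rho)\le13L/4$. By convexity, $m(1)-m(0)\le4\rho$. This gives the third claim.

**Step 4: realizing the phase.** Let $\chi$ equal $\frac12$ on $I(y,H^{-1/32})$ and zero elsewhere. Since $2\pi|y|\le\frac1{32}\ln H$, this interval lies at distance at least $H^{-1/16}$ from zero.

Let $\chi^{(k)}$ be the Fejér mean of $\chi$ of degree $k=\lfloor H^{1/4}/2\rfloor$. Put
$$\psi=\big(1-\cos^{2k}(\theta/2)\big)\chi^{(k)},\qquad\ell=2k.$$
Then $0\le\psi\le\frac12$ and $\psi(0)=0$. We have the standard estimates
$$1-\cos^{2k}(\theta/2)\le\sqrt k\,|\theta|,\qquad\|\chi^{(k)}-\chi\|_1=O\Big(\frac{\ln k}k\Big),\qquad\int_{-\pi}^\pi\cos^{2k}(\theta/2)\,d\theta=O(k^{-1/2}).$$
Together they give $\int|\psi-\chi|\,d\theta/|\theta|=O(H^{-1/16})$.

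Because $\psi(0)=0$, dominated convergence allows $z=1$ in the integral defining $E_s$. By (1), uniformly on $|s|\le\rho$,
$$E_s(1)=(1+s/2)^{iy}\big(1+O(H^{-1/32})\big).$$
After applying (14), the error is $O(e^{3L}H^{-1/32})=o(1)$. Also $H>N\ell$ for large $H$. Lemma 2 now gives
$$F(1)=P(iy)+o(1),\qquad v=2\big(P(1+iy)-P(iy)\big)+o(1).$$

Put $u=v/F(1)$. By (15), for large $H$,
$$|u|\le5,\qquad\operatorname{Re}u\le2(e^{4\rho}-1)+o(1)\le9\rho.$$
If all stored actions equal $u$, then the polynomial $\phi$ plays $u$ again. The delay line then earns $\operatorname{Re}u-\frac12|u|^2\le9\rho$ per step.

**Step 5: restoring the moments.** On the delay line at this state, we have
$$g=\mathbf 1+u\gamma,\qquad T_H\mathbf 1=\mathbf 1+\gamma+\gamma',\tag{16}$$
where $\mathbf 1$ is the all-ones plan, $\gamma_h=-\sum_{j>h}\psi_j$ and $\gamma'_h=-\sum_{j\le h-H}\psi_j$. The vectors $\gamma$ and $\gamma'$ are supported on the first and last $\ell$ entries. Up to sign, each is part of the convolution of $(\psi_j)$ with $\ell$ ones, so each has norm at most $\sqrt\ell/2$.

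It follows that $(\tau_j(T_H)-\tau_j(1))\mathbf 1$ has at most $2j\ell$ nonzero entries. Its norm is at most $2\sqrt H$. Hence the delay line contributes $\tau_j(1)+\varepsilon_j$ to the left side of (13), where $\varepsilon_j=O(\sqrt{N\ell/H})$.

Choose the auxiliary weights
$$w_i=\frac1n\Big(\rho\sqrt\kappa-\varepsilon_0-2\sum_{j=1}^{2N}\varepsilon_j\tau_j(\lambda_i)\Big).$$
Since $N\le\sqrt\kappa\ln H$ and $\kappa\le H$,
$$N\sqrt{N\ell/H}\le\sqrt\kappa\,H^{-1/8}\ln^{3/2}H.$$
So $0\le w_i\le2\rho\sqrt\kappa/n$ for large $H$. By discrete orthogonality, the combined problem satisfies (13) exactly.

The planner therefore chooses $\phi$, and the state is fixed. By (12), the auxiliary actions earn at most $\sum_iw_i/(2\lambda_i)\le\rho$. Hence $r_\mu\le10\rho=\beta/5$.

**Step 6: the exact planner.** It treats the components separately and earns a nonnegative reward from the auxiliary actions. By (16), its limiting action $u^*$ on the delay line satisfies
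$$(u^*-1)F^*=-(T_H^{-1}\gamma')_0,\qquad F^*=1-(T_H^{-1}\gamma)_0.$$
The matrix $\Psi_H$ has bandwidth $\ell$ and norm at most $\frac12$. The Neumann series thus gives $|(T_H^{-1}\gamma')_0|\le2^{1-H/\ell}\sqrt\ell=o(1)$.

To bound $F^*$, set $b=0$ and let all stored actions equal $1$. Playing $1$ preserves the state, earns $-\frac12$, and differs from the exact planner's action by $F^*$. Since $W_H\ge W_{H-1}$ and $T_H\preceq\frac32I$, identity (2) gives $\frac12\le\frac34|F^*|^2$.

Thus $u^*=1+o(1)$ and $r^*\ge\frac12-o(1)$. Together with $r_\mu\le\beta/5$, this contradicts (11). ∎

### A.4 Proofs of Theorem 4 and Corollary 1

**Proof of Theorem 4.** Let $N=\deg\phi+1$, so that $c_N\ne0$. For $y\in\mathbb R^N$ put
$$\mathcal F(y)=\Lambda\Big[\exp\Big(i\sum_{j=1}^Ny_js^j\Big)\Big].$$
Then $\mathcal F(0)=1$, and $y_N$ enters only through the term $ic_Ny_N$. The real part of $\mathcal F$ is negative at some point $y^*$:

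- If $N=2$, it equals $1-c_2y_1^2/2$, and $c_2>0$ by assumption.
- If $N\ge3$, its only term containing $y_{N-1}$ is $-c_Ny_1y_{N-1}$.

Consider the rectangle of points $ty^*+(0,\dots,0,t')$ with $0\le t\le1$ and $|t'|\le Y$. For large $Y$, $\operatorname{Re}\mathcal F$ has strictly opposite signs on one pair of opposite sides, and $\operatorname{Im}\mathcal F$ does on the other pair. By the Poincaré–Miranda theorem, every continuous function close enough to $\mathcal F$ vanishes somewhere on the rectangle.

Choose distinct $t_1,\dots,t_N\in(0,\kappa-1]$. By the Vandermonde determinant, there are real $u_j$, linear in $y$, with
$$\sum_jy_js^j\equiv\sum_ju_j\log(1+st_j)\pmod{s^{N+1}}.$$
Let $\chi_y$ equal $t_j$ on $I(u_j,\epsilon^j)$ and zero elsewhere. For small $\epsilon$ these intervals are disjoint for all $y$ in the rectangle, and $y\mapsto\chi_y$ is continuous into $L^1$. Let $\psi$ be the Fejér mean of $\chi_y$ of degree $\ell$, so that $0\le\psi\le\kappa-1$.

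Take $\epsilon$ small, then $z<1$ close to one, and then $\ell$ large. By (1), the first $N$ coefficients of $\log E_s(z)$ approach $iy_1,\dots,iy_N$ uniformly on the rectangle. So $F(z)=\Lambda[E_s(z)]$ is continuous in $y$ and uniformly close to $\mathcal F(y)$. Hence $F(z)=0$ for some $y$.

By Lemma 2 with $b=0$, the sequence $a_t=z^{-t}$ is then a closed-loop trajectory for every $H>N\ell$. ∎

**Proof of Corollary 1.** Near the origin, $Q_a$ and $Q_x$ are $O(|x|)$. The damped feedback gain is therefore $O(|x|^2)$, and $V_x=Q_x+O(|x|^3)$. To first order, the backward pass computes the gradient of $J_H$, and each iteration is a gradient step of size $\eta=\Delta/\nu$.

The linearized planner thus uses $\phi(\lambda)=(1-(1-\eta\lambda)^{N_d})/\lambda$. For $N_d\ge2$, Theorem 4 gives a closed-loop Jacobian with an eigenvalue outside the unit disc, so the origin is unstable.

For $N_d=1$, the linearized action $\eta Cx$ earns a nonnegative reward at every state. Its action sequences are therefore square summable, and the Jacobian is stable. ∎

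### A.5 Proofs of the lemmas

**Proof of Lemma 1.** Bernstein's inequality gives $|P(\zeta)|\le e^{Nt}$ on the ellipse $|\zeta|+|\zeta-b|=b\cosh t$, $t\ge0$. On this ellipse, $1+t^2/2\le\cosh t\le1+2|\zeta|/b$. ∎

**Proof of Lemma 2.** We have $\phi(T_H)=\Lambda[s(I+s\Psi_H)^{-1}]$. For $k<N$, the first row of $\Psi_H^k$ does not depend on $H>N\ell$. It therefore suffices to compute the first entry of $\mathbf a=s(I+s\Psi_\infty)^{-1}g_\infty$ for small $s$, and then apply $\Lambda$. The inverse exists on both $\ell^2$ and $\ell^\infty$.

After prepending the stored actions to $\mathbf a$, its equations read
$$a_h+s\sum_k\psi_ka_{h-k}=sb\qquad(h\ge0).$$

Splitting the Fourier series of $\log(1+s\psi)$ gives the Wiener–Hopf factorization $1+s\psi=E_s(e^{i\theta})E_s^-(\theta)$. Both $E_s^-$ and its reciprocal contain only nonpositive frequencies. In particular, $E_s=(1+s\psi)/E_s^-$ has degree at most $\ell$.

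Let $b=0$ and $\tilde a=\sum_{h\ge-\ell}a_he^{ih\theta}$. Then $(1+s\psi)\tilde a$ has only negative frequencies, and so does $E_s\tilde a$. Its constant coefficient gives $a_0=-\sum_{k\ge1}(E_s)_ka_{-k}$.

For general $b$, linearity adds a term $v_sb$. If $\psi(0)=0$, the constant sequence $a_h=sb$ for $h\ge-\ell$ solves the equations. Substituting it gives $v_s=sE_s(1)$. ∎
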